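\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{coro}[lem]{Corollary}
\newtheorem{de}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\oD}{\overline{D}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Symmetry and Smoothness:\\ Sharp Rates for Symmetric Loss Functions in the Linear Softmax Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric loss functions are used with noisy labels because uniform noise does not move their risk minimizers. We determine what this property costs in a well-specified, full-rank linear softmax model with $C$ classes, fixed dimension and bounded input density. We ask for the excess classification error that a loss guarantees from $n$ examples, uniformly over the hypothesis classes in the model that contain the true score function. For the best symmetric loss, even one chosen for each $n$, this error has order $n^{-2/3}$ if $C=2$, $(\log n)/n$ if $C=3$, and $1/n$ if $C\geq4$. If the loss must also be $\beta$-smooth, with the multi-class unhinged loss as its linear approximation at the origin, the optimal error gains an additive term of exact order $(1+\beta)^{-2(C-1)}$, which does not vanish with $n$. The lower bounds hold on clean labels, where the cross-entropy achieves $1/n$ for every $C$. The upper bounds are attained by the multi-class unhinged loss applied to a centered and normalized softmax vector, even when the rate of uniform noise is an unknown function of the input, bounded away from its maximum.
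\end{abstract}

\section{Introduction}

Large training sets usually contain wrong labels, and an inexpensive way to cope with them is to change the loss function. Let $L(z,y)$ be the loss of a score vector $z\in\R^C$ on the label $y$. When $\sum_kL(z,k)$ does not depend on $z$, the loss is called symmetric, and uniform label noise leaves its risk minimizers unchanged \citep{ghosh15,ghosh17}. This guarantee compares a loss with itself. It does not tell us whether the minimizers are good classifiers, or how many examples are needed to locate them.

\citet{paquin} give a symmetrization operator that generates every symmetric loss. They show that, under natural assumptions, the linear approximation of such a loss at a score vector with equal components is the multi-class unhinged loss $-z_y+\frac1C\sum_kz_k$. They then use the smoothness constant $\beta$ to control how far a loss departs from this approximation. Two questions follow. How good can the best symmetric loss be? And how much is lost by bounding $\beta$?

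We answer both, up to constant factors, for a well-specified linear softmax model (section \ref{sec:assumptions}). The answers are governed by the score vectors with equal components. Let
\begin{equation}\label{eq:rate}
\eps_n=\begin{cases} n^{-2/3}& \text{if } C=2,\\ (\log n)/n & \text{if } C=3,\\ 1/n & \text{if } C\geq4.\end{cases}
\end{equation}
In this model, with the dimension and the number of classes fixed, we prove the following.
\begin{enumerate}
\item[i)] For every symmetric loss there is a problem, and a hypothesis class of two elements containing the truth, on which an empirical risk minimizer has excess error of order at least $\eps_n$ with constant probability (section \ref{sec:all}). The loss may depend on $n$, and it need not be continuous or monotone.
\item[ii)] Regularity of the loss produces an error that more data cannot remove:
\begin{enumerate}
\item[a)] Every $\beta$-smooth symmetric loss whose linear approximation at $0$ is the multi-class unhinged has worst-case excess error of order at least $(1+\beta)^{-2(C-1)}$, even with infinite data (section \ref{sec:smooth}).
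\item[b)] Every fixed locally Lipschitz symmetric loss is inconsistent on some problem and hypothesis class. For $C\geq3$, Euclidean normalization of the scores does not repair this (section \ref{sec:fixed}).
\end{enumerate}
\item[iii)] A one-parameter family of symmetric losses matches the bounds in i) and ii a) simultaneously (section \ref{sec:upper}). Its members are bounded, non-increasing and invariant to permutations.
\end{enumerate}
All proofs are in Appendix \ref{sec:proofs}.

\section{Related work}

\citet{ghosh15} and \citet{ghosh17} established the robustness of symmetric losses for two and for several classes. \citet{rooyen} singled out the unhinged loss as the convex binary example, and \citet{ma} obtained symmetric losses by normalization. \citet{long} gave a separable distribution on which the unhinged minimizer has error $1/2$. They suggested studying the trade-off between robustness and accuracy for general symmetric losses and for several classes. Their example concerns one loss, while our lower bounds concern all symmetric losses.

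\citet{charoen} showed that a calibrated binary symmetric loss does not recover the class probabilities, and \citet{olmin} showed that robust losses are never strictly proper. These are statements about unconstrained population minimizers, and they do not imply any loss of classification accuracy. Our lower bounds are on the classification error. Our upper bounds show that, for $C\geq3$, the lack of strict properness does not prevent the estimation of a full-rank linear softmax model.

Minimizing the binary $0$--$1$ loss, which is symmetric, is the maximum score method of \citet{manski}. \citet{kim} found its cube-root rate, so our upper bound $n^{-2/3}$ for $C=2$ is classical in substance. \citet{horowitz} improved the rate by smoothing the loss, under smoothness assumptions on the input density that we do not make. \citet{liu} obtain root-$n$ estimators from surrogate losses under additional conditions on the distribution. The impossibility results in this literature \citep{chamberlain,mukherjee} apply to all estimators and rely on an unknown link function. Such arguments cannot give our lower bounds, which hold in a parametric model where maximum likelihood has the parametric rate.

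The closest work to ours is \citet{paquin}, from which we take the classes of losses. Their Proposition 5.3 shows that a small $\beta$ keeps the \emph{unhinged} risk of the learned network near its optimum. We bound the \emph{classification} error in terms of $\beta$, from both sides, and find that $\beta$ must grow polynomially with $n$ to reach the optimal rate. Our optimal loss is a variant of their symmetrized cosine similarity loss. It is also an instance of the standard construction of proper scoring rules from convex functions \citep{gneiting}: it is the spherical score re-centered at the uniform distribution. Scoring rules with a kink at a prior appear, for other purposes, in \citet{li}.

\section{Assumptions on the loss functions and on the data}
\label{sec:assumptions}

Let $m=C-1$, let $V=\{z\in\R^C:\sum_kz_k=0\}$, and let $|\cdot|$ be the Euclidean norm. We write $s$ for the softmax function, $u=(\frac1C,\dots,\frac1C)$, and
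\[v(z)=s(z)-u\in V.\]

\begin{de}
$\cL$ is the set of symmetric loss functions that are Borel measurable and bounded on bounded sets. For $\beta\geq0$, $\cL_\beta$ is the set of $L\in\cL$ such that, for every $y$, the gradient $\nabla_zL(\cdot,y)$ is $\beta$-Lipschitz and $\nabla_zL(0,y)=-(e_y-u)$.
\end{de}

The last condition says that the linear approximation at $0$ is the multi-class unhinged. Thus $\cL_\beta$ consists of the symmetric losses covered by Proposition 5.3 of \citet{paquin}. Their loss $\alpha$-MAE lies in $\cL_\beta$ with $\beta$ proportional to $\alpha$. Following them, we call $L$ \emph{non-increasing} if $L(z,y)$ is non-increasing in $z_y$, and \emph{invariant to permutations} if relabeling the classes in $z$ and $y$ together leaves it unchanged. Our lower bounds need neither property.

Fix $d\geq m$ and $K\geq2^C$. Inputs lie in $[-1,1]^d$, and densities are taken with respect to the uniform distribution on this cube. Let $\cF$ be the set of score functions $f(x)=W(x-a)$, where $a\in[-\frac14,\frac14]^d$ and the $m$ singular values of $W:\R^d\to V$ lie in $[1/K,K]$. Put $\|f\|=\sup_{x\in[-1,1]^d}|f(x)|$.

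\begin{de}\label{def:problem}
A \emph{problem} consists of a score function $f^*\in\cF$, an input density $\rho\leq K$ with $\rho\geq1/K$ on $[-\frac12,\frac12]^d$, and a measurable noise level $p(x)\in[0,1-1/K]$. Under the clean distribution $D$, the label of $x$ has law $s(f^*(x))$. Under the corrupted distribution $\oD$, it is replaced by a uniform label with probability $p(x)$, and so has law $u+(1-p(x))\,v(f^*(x))$.
\end{de}

The training set $S$ consists of $n$ independent draws from $\oD$. We write $L_S(f)$ and $L_{\oD}(f)$ for the empirical and the expected loss. The \emph{excess error} $\cE(f)$ is the error of the classifier $\arg\max_kf_k$ under $D$, minus the Bayes error.

\begin{de}
The guarantee of a loss $L$ at sample size $n$ is
\[\cR_n(L)=\sup_{\text{problems}}\ \E\,\sup\big\{\cE(f):f\in\cF,\ L_S(f)\leq L_S(f^*)\big\}.\]
\end{de}

The inner supremum ranges exactly over the empirical risk minimizers of all classes $\mathcal H$ with $f^*\in\mathcal H\subseteq\cF$. So $\cR_n(L)$ evaluates the loss independently of the hypothesis class, as the robustness theorem for symmetric losses does.

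Throughout, $c>0$, $n_0$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $C$, $d$ and $K$, unless stated otherwise.

\section{Lower bounds for symmetric loss functions}

Our hard instances differ only in their bias. For $x\in\R^m$, let $Ux\in V$ be the vector $(x_1,\dots,x_m,0)$ with its mean subtracted. The singular values of $U$ lie in $[C^{-1/2},1]$, so $\cF$ contains
\[f_a(x)=U\big((x_1,\dots,x_m)-a\big),\qquad a\in A:=[-\tfrac14,\tfrac14]^m.\]
In this section the noise level is any prescribed constant $p\in[0,1-1/K]$. The value $p=0$ is allowed, and the loss may depend on $p$.

\subsection{Arbitrary symmetric loss functions}
\label{sec:all}

\begin{thm}\label{thm:all}
Let $n\geq n_0$ and $L\in\cL$. There are a problem with noise level $p$ and a point $a\in A$ such that
\[\cE(f_a)\geq c\,\eps_n\qquad\text{and}\qquad\Prob\big(L_S(f_a)\leq L_S(f^*)\big)\geq c.\]
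\end{thm}

The intuition is as follows. For $f^*$ to be stationary under every input density, a differentiable loss must satisfy $\sum_ys_y(z)\nabla L(z,y)=0$. Symmetry adds the equation $\sum_y\nabla L(z,y)=0$. Together they force the loss to be constant along each segment of the probability simplex that starts at $u$. Its gradient then has size $1/|z|$ near the origin of $V$. The second moment of the gradient behaves like $\int|z|^{-2}dz$ in dimension $C-1$. This integral diverges polynomially for $C=2$, diverges logarithmically for $C=3$, and converges for $C\geq4$.

The proof must also handle losses that accept some bias in exchange for less variance, and losses that are discontinuous or very large on rare inputs. Its main tool is an inequality that transfers an average of the gradient from scale $1$ to every smaller scale, with an error controlled by the bias (Lemma \ref{lem:scale}).

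\subsection{Smooth symmetric loss functions}
\label{sec:smooth}

A loss in $\cL_\beta$ stays close to the multi-class unhinged on a ball of radius about $1/\beta$, so it cannot be constant along segments there. This ball has probability about $\beta^{-(C-1)}$. The next theorem shows that no choice of the loss outside the ball compensates for it.

\begin{thm}\label{thm:smooth}
Let $\beta\geq1$ and $L\in\cL_\beta$. There is a problem with noise level $p$ and $f^*=f_0$ such that:
\begin{enumerate}
\item[a)] Every local minimizer $a$ of $a\mapsto L_{\oD}(f_a)$ on $A$ satisfies $\cE(f_a)\geq c\,\beta^{-2(C-1)}$.
\item[b)] Some $a\in A$ satisfies $\cE(f_a)\geq c\,\beta^{-2(C-1)}$ and $\Prob(L_S(f_a)<L_S(f^*))\geq c$ for all $n\geq\max\{n_0,\beta^{C+1}\}$.
\end{enumerate}
\end{thm}

\subsection{Fixed loss functions and normalization of the scores}
\label{sec:fixed}

Dividing the score vector by its norm creates a singularity at the origin. However, the resulting loss is constant along rays of the score space, and for $C\geq3$ these are generally not segments of the simplex.

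\begin{prop}\label{prop:fixed}
Let $L\in\cL$ satisfy one of the following conditions:
\begin{enumerate}
\item[i)] $L$ is locally Lipschitz.
\item[ii)] $C\geq3$, $L(tz,y)=L(z,y)$ for all $t>0$, and $L$ is locally Lipschitz away from $z=0$.
\end{enumerate}
Then there are a problem with noise level $p$ and a point $a\in A$ such that $\cE(f_a)>0$ and $\Prob(L_S(f_a)\leq L_S(f^*))\to1$ as $n\to\infty$.
\end{prop}

This covers the MAE, the multi-class unhinged, and the losses SGCE and $\alpha$-MAE of \citet{paquin} with fixed hyperparameters. For $C\geq3$ it also covers their versions with Euclidean normalization.

\section{Symmetric loss functions that attain the bounds}
\label{sec:upper}

The lower bounds suggest normalizing $v(z)$ in place of $z$. For $h\in[0,1]$ and $\omega\in V$, let $N_h(0)=0$ and, for $\omega\neq0$,
\[N_h(\omega)=\begin{cases}\omega/|\omega|&\text{if }|\omega|\geq h,\\[1mm] \dfrac{3h^2-|\omega|^2}{2h^3}\,\omega&\text{if }|\omega|<h.\end{cases}\]
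We apply the multi-class unhinged loss to $N_h(v(z))$. Since this vector has zero sum, the result is
\[L^h(z,y)=-N_h(v(z))_y.\]
In particular, $L^0(z,y)=-(s_y(z)-\frac1C)/|s(z)-u|$ whenever $s(z)\neq u$.

\begin{prop}\label{prop:loss}
The loss $L^h$ is symmetric, non-increasing, invariant to permutations and bounded by $1$ in absolute value. There is $\beta_0$, depending only on $C$, such that $\frac{2Ch}{3}L^h\in\cL_{\beta_0/h}$ for all $h\in(0,1]$.
\end{prop}

\begin{thm}\label{thm:upper}
For $h\in[0,1]$ and $n\geq n_0$, we have $\cR_n(L^h)\lesssim\eps_n+h^{2(C-1)}$. For $C\geq3$, the same bound holds with $\|f-f^*\|^2$ in place of $\cE(f)$.
\end{thm}

Combining the two sides gives our main result.

\begin{coro}\label{cor:main}
For all $n\geq n_0$ and all $\beta\geq0$,
\[\inf_{L\in\cL}\cR_n(L)\asymp\eps_n\qquad\text{and}\qquad\inf_{L\in\cL_\beta}\cR_n(L)\asymp\eps_n+(1+\beta)^{-2(C-1)}.\]
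Both statements remain true if the losses must be non-increasing and invariant to permutations. They also remain true if only problems with a prescribed constant noise level are considered.
\end{coro}

\begin{rem}\label{rem:ce}
On problems with $p=0$, the cross-entropy has guarantee $O(1/n)$ for every $C\geq2$. For a known constant $p$, so does its forward correction $-\log((1-p)s_y(z)+p/C)$ \citep{patrini}. This is the usual parametric rate, and we recall why after the proof of Theorem \ref{thm:upper}.
\end{rem}

\section{Discussion of results}

Compared with the parametric rate, symmetry costs a factor $n^{1/3}$ for two classes, a factor $\log n$ for three classes, and at most a constant factor for four or more. The smallest $\beta$ compatible with the optimal rate has order $n^{1/3}$, $(n/\log n)^{1/4}$ and $n^{1/(2C-2)}$ in these three cases. Both exponents improve as classes are added, so negative results for binary symmetric losses need not carry over to many classes.

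The results have limits. Theorem \ref{thm:all} concerns the comparison of two score functions, as in model selection on a noisy validation set. It rules out a faster guarantee that is uniform over hypothesis classes, but it does not assert that the minimizer over one particular large class is slow. The loss may not depend on the sample, which excludes batch normalization. We do not track the dependence of the constants on $C$, $d$ and $K$. Finally, $L^h$ is not convex, and we make no claim about the cost of minimizing it or about its performance on deep networks.

\section{Conclusion}

For the linear softmax model, we found the best class-independent guarantee that a symmetric loss can offer, as a function of the sample size and the smoothness constant. The obstruction lies at the score vectors with equal components, where a loss in $\cL_\beta$ must resemble the multi-class unhinged. Confining this behavior to a shrinking neighborhood, and normalizing the centered softmax vector elsewhere, is optimal up to constants.

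\begin{thebibliography}{99}
\small
\bibitem[Anthony and Bartlett(1999)]{anthony} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem[Chamberlain(1986)]{chamberlain} G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics}, 32, 1986.
\bibitem[Charoenphakdee et~al.(2019)]{charoen} N. Charoenphakdee, J. Lee, and M. Sugiyama. On symmetric losses for learning from corrupted labels. In \emph{ICML}, 2019.
\bibitem[Ghosh et~al.(2015)]{ghosh15} A. Ghosh, N. Manwani, and P. S. Sastry. Making risk minimization tolerant to label noise. \emph{Neurocomputing}, 160, 2015.
\bibitem[Ghosh et~al.(2017)]{ghosh17} A. Ghosh, H. Kumar, and P. S. Sastry. Robust loss functions under label noise for deep neural networks. In \emph{AAAI}, 2017.
\bibitem[Gneiting and Raftery(2007)]{gneiting} T. Gneiting and A. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102, 2007.
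\bibitem[Horowitz(1992)]{horowitz} J. Horowitz. A smoothed maximum score estimator for the binary response model. \emph{Econometrica}, 60, 1992.
\bibitem[Kim and Pollard(1990)]{kim} J. Kim and D. Pollard. Cube root asymptotics. \emph{Annals of Statistics}, 18, 1990.
\bibitem[Lemire Paquin et~al.(2026)]{paquin} A. Lemire Paquin, B. Chaib-Draa, and P. Gigu\`ere. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347, 2026.
\bibitem[Li et~al.(2022)]{li} Y. Li, J. Hartline, L. Shan, and Y. Wu. Optimization of scoring rules. In \emph{EC}, 2022.
\bibitem[Liu et~al.(2026)]{liu} N. Liu, Y. Liu, Y. Sasaki, and Y. Wan. Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399, 2026.
\bibitem[Long and Servedio(2022)]{long} P. Long and R. Servedio. The perils of being unhinged: On the accuracy of classifiers minimizing a noise-robust convex loss. \emph{Neural Computation}, 34, 2022.
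\bibitem[Ma et~al.(2020)]{ma} X. Ma, H. Huang, Y. Wang, S. Romano, S. Erfani, and J. Bailey. Normalized loss functions for deep learning with noisy labels. In \emph{ICML}, 2020.
\bibitem[Manski(1975)]{manski} C. Manski. Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics}, 3, 1975.
\bibitem[Mukherjee et~al.(2021)]{mukherjee} D. Mukherjee, M. Banerjee, and Y. Ritov. Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Annals of Statistics}, 49, 2021.
\bibitem[Olmin and Lindsten(2022)]{olmin} A. Olmin and F. Lindsten. Robustness and reliability when training with noisy labels. In \emph{AISTATS}, 2022.
\bibitem[Patrini et~al.(2017)]{patrini} G. Patrini, A. Rozza, A. Menon, R. Nock, and L. Qu. Making deep neural networks robust to label noise: A loss correction approach. In \emph{CVPR}, 2017.
\bibitem[van der Vaart and Wellner(1996)]{vdvw} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
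\bibitem[van Rooyen et~al.(2015)]{rooyen} B. van Rooyen, A. Menon, and R. Williamson. Learning with symmetric label noise: The importance of being unhinged. In \emph{NeurIPS}, 2015.
\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Notation and two lemmas for the lower bounds}

In the lower bounds, all densities and score functions depend only on the first $m$ coordinates. We therefore work on $Q=[-1,1]^m$. Integrals in $x$ are taken with respect to the uniform probability $\lambda$ on $Q$. Define $V$-valued maps on $\R^m$ by
\[\nu(x)=v(Ux),\qquad \ell(x)_y=-L(Ux,y)+\frac1C\sum_kL(Ux,k).\]
The map $\nu$ is a smooth diffeomorphism onto an open subset of $V$. It satisfies $\nu(x)=Ux/C+O(|x|^2)$ and $|\nu(x)|\asymp|x|$ on $[-2,2]^m$. By symmetry of $L$, if $f^*=f_{a^*}$ then
\begin{equation}\label{eq:risk}
L_{\oD}(f_a)=\text{constant}-(1-p)\int\rho(x)\,\nu(x-a^*)\cdot\ell(x-a).
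\end{equation}
We also have
\begin{equation}\label{eq:excess}
\cE(f_a)\gtrsim|a-a^*|^2.
\end{equation}
To see this, fix $j$. Let $x_j$ lie strictly between $a_j$ and $a_j^*$, and let the other coordinates lie in $[-\frac12,-\frac14)$. One of $f_a,f^*$ then predicts $j$ and the other predicts $C$. The clean probabilities of these two classes differ by $\gtrsim|x_j-a^*_j|$, and $\rho\geq1/K$ on this region. Integrating gives $\cE(f_a)\gtrsim(a_j-a_j^*)^2$.

Write $t_-=\max\{-t,0\}$. Every $g\in V$ has a coordinate at most $-|g|/C$, and every label has conditional probability $\gtrsim1$. Hence, for $g\in V$ and $t\in(0,\infty]$,
\begin{equation}\label{eq:neg}
\E\big[\min\{(g_Y)_-,t\}^2\mid X=x\big]\gtrsim\min\{|g|,t\}^2 .
\end{equation}

The first lemma is a standard change of measure. We need a version without moment assumptions.

\begin{lem}\label{lem:tilt}
For each $M\geq1$ there are $c_M>0$ and $n_M$ with the following property. Let $G_1,\dots,G_n$ be independent copies of a random variable $G$, with $n\geq n_M$. Let $t>0$, and let $Z$ be $G/t$ clipped to $[-1,1]$. If $n\E Z\leq M$, $n\E Z^2\leq M$ and $n\E Z_-^2\geq1/M$, then $\Prob(\sum_iG_i<0)\geq c_M$.
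\end{lem}

\noindent\textbf{Proof:} Let $\Lambda=128M^3$ and $w=\one\{Z<1\}+\Lambda Z_-$. Since $|w-1|\leq\Lambda|Z|$, we have $\E(w-1)^2\leq\Lambda^2M/n$. Thus $\E w\in[\frac12,2]$ for large $n$. Let $\Prob'$ be the law under which each observation is reweighted by $w/\E w$. We have
\[n\E[wZ]\leq n\E Z-\Lambda n\E Z_-^2\leq-\frac{\Lambda}{2M}.\]
So $n\E'Z\leq-\Lambda/(4M)$, and also $n\E'Z^2\leq4\Lambda M$. Chebyshev's inequality gives $\Prob'(\sum_iZ_i\geq0)\leq64M^3/\Lambda=\frac12$. Under $\Prob'$ we have $Z<1$, and therefore $G\leq tZ$, almost surely. By the Cauchy--Schwarz inequality,
\[\frac14\leq\Prob'\Big(\sum_iG_i<0\Big)^2\leq\Prob\Big(\sum_iG_i<0\Big)\Big(\frac{\E w^2}{(\E w)^2}\Big)^n\leq\Prob\Big(\sum_iG_i<0\Big)e^{4\Lambda^2M}.\qquad\blacksquare\]

The second lemma quantifies the fact that an unbiased symmetric loss is constant along segments issuing from $u$.

\begin{lem}\label{lem:scale}
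There is $\kappa$, depending only on $C$, such that the following holds. Let $Q'\subseteq Q$ be a cube $[-q,q]^m$, let $F:Q'\to V$ be Lipschitz, and let $\psi$ be a smooth $V$-valued map with compact support in the interior of $Q'$. Then, for all $j$ and all $r\in(0,1]$,
\[\Big|\int\psi\cdot\partial_jF\Big|\lesssim\frac{\|\psi\|_\infty}{r^{m-1}}\int_{Q'\cap\{|x|\leq\kappa r\}}|\nabla F|+\|\psi\|_{C^2}\sum_{k=1}^m\int_{Q'}\frac{|\nu\cdot\partial_kF|}{\max\{|x|,r\}^m}.\]
\end{lem}

\noindent\textbf{Proof:} Both sides are continuous in $\nabla F\in L^1(Q')$. By extending and mollifying, we may assume that $F$ is smooth.

Let $\Omega=\nu(Q')$, a subset of the unit ball of $V$. We first check that $r\Omega\subseteq\Omega$. If $\omega=\nu(x)$, then $r\omega=\nu(x')$ with
\[x'_k=\log\frac{1+rC\omega_k}{1+rC\omega_C}.\]
This expression is monotone in $r\in[0,1]$, so $x'_k$ lies between $0$ and $x_k$.

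From now on use orthonormal coordinates on $V\cong\R^m$. Let $\Phi=F\circ\nu^{-1}$ and $b_k(\omega)=\omega\cdot\partial_k\Phi(\omega)$. By the chain rule, $|b(\nu(x))|\lesssim\sum_k|\nu\cdot\partial_kF|(x)$. A change of variables gives
\[\int\psi\cdot\partial_jF=\sum_{i,k}\int_\Omega B_{ik}\,\partial_k\Phi_i\,d\omega,\]
where $B$ is smooth, has compact support in the interior of $\Omega$, and satisfies $\|B\|_\infty\lesssim\|\psi\|_\infty$ and $\|B\|_{C^2}\lesssim\|\psi\|_{C^2}$. Put $\xi_i=-\sum_k\partial_kB_{ik}$ and
\[T(r)=\int_\Omega\xi(\omega)\cdot\Phi(r\omega)\,d\omega=r\sum_{i,k}\int_\Omega B_{ik}(\omega)\,(\partial_k\Phi_i)(r\omega)\,d\omega.\]
We must bound $T(1)$. The second expression gives $|T(r)|\lesssim\|\psi\|_\infty r^{1-m}\int_{r\Omega}|\nabla\Phi|$, which is bounded by the first term of the lemma.

It remains to bound $T(1)-T(r)$. The second derivatives cancel in $\partial_ib_k-\partial_kb_i$, leaving $\partial_k\Phi_i-\partial_i\Phi_k$. Multiplying by $\omega_k$ and summing over $k$ yields
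\begin{equation}\label{eq:radial}
(\omega\cdot\nabla)\Phi_i=b_i+\sum_k\omega_k(\partial_ib_k-\partial_kb_i).
\end{equation}
Apply (\ref{eq:radial}) to $\Phi^t(\omega)=\Phi(t\omega)$, whose associated field is $b(t\omega)$. After an integration by parts,
\[|t\,T'(t)|=\Big|\int_\Omega\xi\cdot(\omega\cdot\nabla)\Phi^t\,d\omega\Big|\lesssim\|\xi\|_{C^1}\int_\Omega|b(t\omega)|\,d\omega\lesssim\frac{\|\psi\|_{C^2}}{t^m}\int_{t\Omega}|b|.\]
Divide by $t$ and integrate over $t\in[r,1]$. Since $\omega\in t\Omega$ implies $t\geq|\omega|$, we obtain
\[|T(1)-T(r)|\lesssim\|\psi\|_{C^2}\int_\Omega\frac{|b(\omega)|}{\max\{|\omega|,r\}^m}\,d\omega .\]
Changing variables back to $x$ completes the proof. $\blacksquare$

\subsection{Proofs of the lower bounds}

\noindent\textbf{Proof of Theorem \ref{thm:all}:} Let $\delta=\sqrt{\eps_n}$. For a coordinate $j\leq m$ and a sign $\sigma$, write $x^\sigma=x+\sigma\delta e_j/2$ and $f^\sigma(x)=Ux^\sigma$. We consider the problems in which $f^*=f^\sigma$ and $\rho$ takes values in $[\frac12,2]$, with $f^{-\sigma}$ as the competitor. By (\ref{eq:excess}), $\cE(f^{-\sigma})\gtrsim\eps_n$. Let
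\[g_j(x)=\ell(x^+)-\ell(x^-).\]
Then $n(L_S(f^{-\sigma})-L_S(f^\sigma))$ is a sum of $n$ independent copies of $G=\sigma g_j(X)_Y$.

\medskip\noindent\emph{Step 1: reduction to deterministic inequalities.} If $\lambda(g_j\neq0)\leq1/n$ for some $j$, take $\rho=1$. The two empirical risks are then equal with probability at least $1/4$, and we are done. Otherwise, by continuity, there is for each $j$ a number $t_j>0$ with $n\int\min\{|g_j|^2/t_j^2,1\}=1$. Put $\hat g_j=g_j\one\{|g_j|\leq t_j\}$. Then
\begin{equation}\label{eq:trunc}
\|\hat g_j\|_2\leq t_j/\sqrt n,\qquad\lambda(|g_j|>t_j)\leq1/n.
\end{equation}
Let $q_j^\sigma(x)=\sigma\,\nu(x^\sigma)\cdot\hat g_j(x)$, and let $M$ be a large constant to be chosen. Suppose that $\int\rho\,q_j^\sigma\leq Mt_j/n$ for some $j,\sigma,\rho$. Let $Z$ be $G/t_j$ clipped to $[-1,1]$. Then $n\E Z\leq M+2$ and $n\E Z^2\leq2$, while $n\E Z_-^2\gtrsim1$ by (\ref{eq:neg}). Lemma \ref{lem:tilt} then gives the theorem.

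It therefore suffices to derive a contradiction, for $M$ large, from
\begin{equation}\label{eq:assume}
\int\rho\,q_j^\sigma>\frac{Mt_j}{n}\qquad\text{for all $j$, $\sigma$ and all densities $\rho$ with values in $[\tfrac12,2]$.}
\end{equation}
Taking $\rho=1$ and adding over the two signs gives
\begin{equation}\label{eq:signal}
I_j:=\int(q_j^++q_j^-)=\int\big(\nu(x^+)-\nu(x^-)\big)\cdot\hat g_j>\frac{2Mt_j}{n}.
\end{equation}
Taking $\rho$ proportional to $1+\one\{q_j^\sigma<0\}$ gives $\int(q_j^\sigma)_-\leq\int q_j^\sigma$. Consequently
\begin{equation}\label{eq:bias}
\int|q_j^\sigma|\leq3\int q_j^\sigma\leq3I_j\lesssim\frac{\delta t_j}{\sqrt n}.
\end{equation}
We will show that $I_j\lesssim t_j/n$ for some $j$, with a constant independent of $M$. This contradicts (\ref{eq:signal}). For $C\geq4$ it is already contained in (\ref{eq:bias}), because $\delta=n^{-1/2}$.

\medskip\noindent\emph{Step 2: two classes.} Here $V$ is a line, so $|q_1^+|\gtrsim|x^+|\,|\hat g_1|$. Split the integral at $|x^+|=R\delta$. By Cauchy--Schwarz, (\ref{eq:trunc}) and (\ref{eq:bias}),
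\[I_1\lesssim\delta\int|\hat g_1|\lesssim\delta\sqrt{R\delta}\,\frac{t_1}{\sqrt n}+\frac1R\int|q_1^+|\lesssim\sqrt R\,\delta^{3/2}\frac{t_1}{\sqrt n}+\frac{I_1}{R}.\]
A large constant $R$ absorbs the last term. Since $\delta^{3/2}=n^{-1/2}$, we get $I_1\lesssim t_1/n$.

\medskip\noindent\emph{Step 3: three classes.} Now $m=2$ and $\delta^2=(\log n)/n$. Choose $j$ with the larger $t_j$, and put $\tau=t_j/\sqrt n$. By (\ref{eq:trunc}), (\ref{eq:bias}) and the Lipschitz continuity of $\nu$,
\begin{equation}\label{eq:two}
\|\hat g_k\|_2\leq\tau,\qquad\int|\nu\cdot\hat g_k|\lesssim\delta\tau\qquad(k=1,2).
\end{equation}
After truncation, $\hat g_1$ and $\hat g_2$ need not be the finite differences of a single function. We restore this property by deleting whole cosets of a lattice. Let
\[E=\{x\in Q:|g_k(x)|>t_k\text{ for some }k\}+\tfrac\delta2\mathbb Z^2.\]
Only $O(\delta^{-2})$ of these translates meet $Q$, so $\lambda(E\cap Q)\lesssim1/(n\delta^2)=1/\log n$. Let $\ell^\circ=\ell\one_{E^c}$ and $g_k^\circ(x)=\ell^\circ(x+\delta e_k/2)-\ell^\circ(x-\delta e_k/2)$. Because $E$ is periodic, $g_k^\circ=\hat g_k\one_{E^c}$ on $Q$. In particular $g_k^\circ$ also satisfies (\ref{eq:two}).

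Define, with Lebesgue measure,
\[F(x)=\frac1\delta\int_{[-\delta/2,\delta/2]^2}\ell^\circ(x+y)\,dy.\]
This map is locally Lipschitz. Almost everywhere, $\partial_kF(x)$ is the average of $g_k^\circ$ over the segment of length $\delta$ centered at $x$ and orthogonal to $e_k$. On $Q'=[-1+\delta,1-\delta]^2$ we therefore have
\begin{equation}\label{eq:F}
\|\nabla F\|_{L^2(Q')}\lesssim\tau,\qquad\int_{Q'}|\nu\cdot\partial_kF|\lesssim\delta\tau\qquad(k=1,2).
\end{equation}
Take a smooth $\chi_n$ with values in $[0,1]$ and compact support in the interior of $Q'$, equal to $1$ on $[-1+\frac1{\log n},1-\frac1{\log n}]^2$, and with $\|\chi_n\|_{C^2}\lesssim\log^2n$. Let $\psi=\chi_n\partial_j\nu$. Then
\[\frac{I_j}{\delta}=\int\partial_j\nu\cdot\hat g_j+O(\delta\tau)=\int\psi\cdot g_j^\circ+O\Big(\frac{\tau}{\sqrt{\log n}}\Big)=\int\psi\cdot\partial_jF+O\Big(\frac{\tau}{\sqrt{\log n}}\Big).\]
The second equality is Cauchy--Schwarz on the set $E\cup\{\chi_n\neq1\}$, whose measure in $Q$ is $O(1/\log n)$. For the third, move the average over segments onto $\psi$, which changes $\psi$ by $O(\delta\log^2n)$.

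Let $r_0=n^{-1/8}$. By Lemma \ref{lem:scale} and (\ref{eq:F}), for every $r\in[r_0,1]$,
\[\Big|\int\psi\cdot\partial_jF\Big|\lesssim\frac1r\int_{Q'\cap\{|x|\leq\kappa r\}}|\nabla F|+n^{1/4}(\log n)^2\,\delta\tau.\]
The last term is $O(\tau/\sqrt{\log n})$. Average over $r\in[r_0,1]$ with the probability measure $dr/(r\log(1/r_0))$. The average of the first term is at most a constant times
\[\frac1{\log n}\int_{Q'}\frac{|\nabla F|}{\max\{|x|,r_0\}}\lesssim\frac{\tau}{\log n}\Big(\int\frac{1}{\max\{|x|,r_0\}^2}\Big)^{1/2}\lesssim\frac{\tau}{\sqrt{\log n}}.\]
Hence $I_j\lesssim\delta\tau/\sqrt{\log n}=t_j/n$, as required. $\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:smooth}:} The Jacobian $\nabla\ell$ is $O(\beta)$-Lipschitz and $\nabla\ell(0)=U$. Put $r=c_1/\beta$ and $\delta=\theta r^m$, where we first choose the constant $c_1\leq1$ small, and then the constant $\theta<1/4$ small. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]^m$ and supported in $[-\frac34,\frac34]^m$. For a weight function $w$ on $Q$, let
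\[\Gamma_j(a;w)=\int w(x)\,\nu(x)\cdot\partial_j\ell(x-a).\]
If $0\leq w\leq1$, the density proportional to $\chi+w$ satisfies Definition \ref{def:problem}, since $K\geq2^C$. By (\ref{eq:risk}), for this density and $f^*=f_0$, the derivative $\partial L_{\oD}(f_a)/\partial a_j$ is a positive multiple of $\Gamma_j(a;\chi+w)$. We claim that there are $j$ and $w_1,w_2:Q\to[0,1]$ such that
\begin{equation}\label{eq:claim}
\Gamma_j(a;\chi+w_1)\neq\Gamma_j(a';\chi+w_2)\qquad\text{whenever }|a|,|a'|\leq\delta.
\end{equation}

\noindent\emph{The claim for $m\geq2$.} Let $b_k=\nu\cdot\partial_k\ell$, and let
\[J=\max_k\int\frac{|b_k|}{\max\{|x|,r\}^m},\]
with the maximum attained at $k=j$. For $|x|\leq r$ we have $\sum_kx_kb_k(x)=|Ux|^2/C+O(\beta|x|^3)\gtrsim|x|^2$. Hence $J\gtrsim r$. Since $|\nabla\ell|\lesssim1$ for $|x|\leq\kappa r$, Lemma \ref{lem:scale} gives
\[\Big|\int\partial_k(\chi\nu)\cdot\partial_j\ell\Big|\lesssim r+J\lesssim J\qquad\text{for every }k.\]
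We have $\Gamma_j(a;\chi)=\int(\chi\nu)(x+a)\cdot\partial_j\ell(x)$, and $|\nabla\ell|\lesssim\beta$ on $Q$. A Taylor expansion of $\chi\nu$ therefore gives, for $|a|\leq\delta$,
\[\Gamma_j(a;\chi)=\Gamma_j(0;\chi)+O(\delta J+\delta^2\beta).\]
Let $w=(r/\max\{|x|,r\})^m$, $w_1=w\one\{b_j>0\}$ and $w_2=w\one\{b_j<0\}$. Then $\Gamma_j(0;w_1)-\Gamma_j(0;w_2)=r^mJ$, and
\[|\Gamma_j(a;w_i)-\Gamma_j(0;w_i)|\lesssim\beta\delta\int w(x)\,|x|\leq\beta\delta r^m\int|x|^{1-m}\lesssim\beta\delta r^m.\]
Because $m\geq2$, we have $\beta\delta\leq\theta r\lesssim\theta J$. All the error terms are thus $O(\theta r^mJ)$. The two sides of (\ref{eq:claim}) differ by $(1+O(\theta))r^mJ$, which is positive.

\medskip\noindent\emph{The claim for $m=1$.} Identify $V$ with $\R$ so that $\nu$ is odd and increasing. Only $\ell'$ enters $\Gamma_1$, so we may assume $\ell(0)=0$. Let $H=\max_{[-1,1]}|\ell|$, attained at $x_0$. Smoothness and $\ell'(0)=1/\sqrt2$ give $H\gtrsim1/\beta$. For $c_1$ small they also give $|\ell|\leq H/4$ on $[-2r,2r]$. In particular $|x_0|>2r$.

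Apply the mean value theorem on a subinterval of $[-1,1]$ of length $1/\beta$ containing $x_0$. Together with smoothness, it shows that $|\ell'|\lesssim\beta H+1\lesssim\beta H$ within distance $\delta$ of $x_0$. So $|\ell(x_0-a)|\geq3H/4$ for $|a|\leq\delta$, if $\theta$ is small.

Let $x_1=r\operatorname{sign}(x_0)$. Take $w_1=\nu(r)/|\nu|$ between $x_1$ and $x_0$ and $w_1=0$ elsewhere, and take $w_2=0$. Then
\[|\Gamma_1(a;w_1)|=\tfrac12\nu(r)\,|\ell(x_0-a)-\ell(x_1-a)|\gtrsim rH.\]
On the other hand, $\Gamma_1(a;\chi)=-\int(\chi\nu)'(x+a)\,\ell(x)$ varies by only $O(\delta H)=O(\theta rH)$ over $|a|\leq\delta$. This proves (\ref{eq:claim}).

\medskip\noindent\emph{Conclusion.} By (\ref{eq:claim}), for one of the two densities, $\partial L_{\oD}(f_a)/\partial a_j$ has no zero in the ball $|a|\leq\delta$. Fix this density. Every local minimizer has $|a|>\delta\gtrsim\beta^{-m}$, and (\ref{eq:excess}) gives a).

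For b), one of the two points $a=\pm\delta e_j$ satisfies $L_{\oD}(f_a)<L_{\oD}(f_0)$. Let $g(x)=\ell(x)-\ell(x-a)$. The difference of the losses of $f_a$ and $f_0$ on one example is $G=g(X)_Y$, and $\E G<0$. We have $|g|\lesssim\beta\delta$ on $Q$, and $|g(x)|\gtrsim\delta$ for $|x|\leq r$. By (\ref{eq:neg}),
\[\E G_-^2\gtrsim\E|g(X)|^2\gtrsim\max\{\E G^2,\ \delta^2\beta^{-m}\}.\]
Let $t=\max\{\sup|G|,(n\E G^2)^{1/2}\}$. If $n\geq\beta^{m+2}=\beta^{C+1}$, then $t^2\lesssim n\E G_-^2$. Lemma \ref{lem:tilt} applies with $Z=G/t$ and gives b). $\blacksquare$

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:fixed}:} In both cases $\ell\in W^{1,1}_{\mathrm{loc}}$. In case ii) this holds because $\ell$ is bounded, $|\nabla\ell(x)|$ is at most a multiple of $1/|x|$, and $m\geq2$. Let $b_j=\nu\cdot\partial_j\ell$ and $f^*=f_0$.

Suppose that some $b_j$ is nonzero on a subset of $Q$ of positive measure. Then $\int\rho\,b_j\neq0$ for one of the densities proportional to $1$, $1+\one\{b_j>0\}$ or $1+\one\{b_j<0\}$. Difference quotients of $\ell$ converge in $L^1(Q)$, so by (\ref{eq:risk}) the derivative of $L_{\oD}(f_a)$ in $a_j$ at $0$ is nonzero. Some $a\neq0$ thus has $L_{\oD}(f_a)<L_{\oD}(f_0)$. We conclude by the law of large numbers and (\ref{eq:excess}).

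Suppose now that all the $b_j$ vanish almost everywhere on $Q$. We show that $\nabla\ell=0$ almost everywhere on $Q$. In case i), let $r\to0$ in Lemma \ref{lem:scale}. This gives $\int\psi\cdot\partial_j\ell=0$ for every $\psi$. In case ii), $\partial_j\ell(tx)=\partial_j\ell(x)/t$. So for almost every $x$, we have $\nu(tx)\cdot\partial_j\ell(x)=0$ for all rational $t\in(0,1)$. Since $\partial_j\ell(x)\in V$, this reads $\sum_ke^{t(Ux)_k}\partial_j\ell(x)_k=0$. The numbers $(Ux)_k$ are distinct for almost every $x$, so linear independence of exponentials gives $\partial_j\ell(x)=0$.

Thus $\ell$ is constant almost everywhere on $Q$. If the inputs are uniform on $[-\frac12,\frac12]^m$, then $L_S(f_a)=L_S(f_0)$ almost surely for each $a\in A$. $\blacksquare$

\subsection{Proofs of the upper bounds}

\noindent\textbf{Proof of Proposition \ref{prop:loss}:} The map $N_h$ takes values in the unit ball of $V$ and commutes with permutations. This gives symmetry, boundedness and invariance.

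Let $h>0$. Write $N_h(\omega)=\gamma(|\omega|)\hat\omega$ with $\hat\omega=\omega/|\omega|$. The function $\gamma$ is $C^1$, concave and non-decreasing, and $\gamma(0)=0$. Hence $\gamma(t)/t\geq\gamma'(t)\geq0$. Let $\zeta=e_y-u$ and $\omega=v(z)$. Then $\partial\omega/\partial z_y=s_y(z)(\zeta-\omega)$. For $\omega\neq0$, the derivative of $\zeta\cdot N_h=-L^h$ in the direction $\zeta-\omega$ is
\[\frac{\gamma(|\omega|)}{|\omega|}\big(|\zeta|^2-(\zeta\cdot\hat\omega)^2\big)+\gamma'(|\omega|)\big((\zeta\cdot\hat\omega)^2-\zeta\cdot\omega\big)\geq\gamma'(|\omega|)\big(|\zeta|^2-\zeta\cdot\omega\big)=\gamma'(|\omega|)(1-s_y(z))\geq0.\]
So $L^h$ is non-increasing, and so is its pointwise limit $L^0$.

Finally, $N_h(\omega)=N_1(\omega/h)$, and $N_1$ has a bounded Lipschitz derivative. The softmax has bounded first and second derivatives, so $\nabla_zL^h$ is $O(h^{-2})$-Lipschitz. Also $\nabla_zL^h(0,y)=-\frac{3}{2Ch}(e_y-u)$. $\blacksquare$

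\bigskip

For $f,f^*\in\cF$, let $\Delta(f)=\|f-f^*\|$ if $C\geq3$, and $\Delta(f)=\min_{t\geq0}\|tf-f^*\|$ if $C=2$. In the second case the minimizing $t$ is $O(1)$, since $\|f\|\asymp\|f^*\|\asymp1$. Write $Q_0=[-\frac12,\frac12]^d$ and $|\omega\wedge\omega'|^2=|\omega|^2|\omega'|^2-(\omega\cdot\omega')^2$.

\begin{lem}\label{lem:growth}
If $C\geq3$, then $\int_{Q_0}|v(f)\wedge v(f^*)|^2\gtrsim\Delta(f)^2$. If $C=2$, then $\int_{Q_0}|f^*|\one\{f\cdot f^*<0\}\gtrsim\Delta(f)^2$.
\end{lem}

\noindent\textbf{Proof:} Let $C\geq3$, and suppose that the ratio of the two sides tends to $0$ along a sequence $(f^{(i)},f^{*(i)})$. By compactness we may assume that it converges to some $(f,f^*)$. We may also assume that $(f^{(i)}-f^{*(i)})/\|f^{(i)}-f^{*(i)}\|$ converges. There are two cases.
\begin{itemize}
\item If $f\neq f^*$, put $g=f$ and $\omega(x)=v(f(x))$.
\item If $f=f^*$, let $g$ be the limit of the normalized differences, and put $\omega(x)=\nabla v(f^*(x))\,g(x)$. In coordinates, $\omega_k=s_k(f^*)\,(g_k-s(f^*)\cdot g)$.
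\end{itemize}
In both cases $g$ is a nonzero affine map into $V$, and $\omega\wedge v(f^*)=0$ on $Q_0$. By analyticity the same holds on $\R^d$. So $\omega$ is a multiple of $v(f^*)$ wherever $f^*\neq0$.

At a point where $f^*_j=f^*_k$ and $f^*\neq0$, it follows that $\omega_j=\omega_k$, and hence $g_j=g_k$. Such points are dense in the hyperplane $\{f_j^*=f_k^*\}$, because $f^*$ maps onto $V$ and $\dim V\geq2$. Therefore $g_j-g_k=\alpha_{jk}(f_j^*-f_k^*)$ for some constants $\alpha_{jk}$. For distinct $j,k,l$, the functions $f_j^*-f_k^*$ and $f_k^*-f_l^*$ are linearly independent, which forces $\alpha_{jk}=\alpha_{kl}=\alpha_{jl}$. So $g=\alpha f^*$ with $\alpha\neq0$.

Choose $x\in\R^d$ with $f^*(x)=(1,0,-1,0,\dots,0)$. Every multiple $\omega$ of $v(f^*(x))$ satisfies $\omega_1-\omega_2=e\,(\omega_2-\omega_3)$. In the first case this reads $e^\alpha-1=e(1-e^{-\alpha})$, so $\alpha=1$ and $f=f^*$. In the second case it reads $\alpha(e-1)=0$. Both are contradictions.

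Let $C=2$, and identify $V$ with $\R$. Use orthonormal coordinates $(t,x')$, centered at a zero of $f^*$ in $[-\frac14,\frac14]^d$, in which $f^*=\alpha^*t$ with $\alpha^*\asymp1$. The cylinder $\{|t|\leq\frac18,|x'|\leq\frac18\}$ lies in $Q_0$. Write $f=\alpha t+g(x')$. If $\alpha\leq0$, then for almost every $x'$ the signs of $f$ and $f^*$ differ on one of the half-lines $t>0$, $t<0$. The integral is then $\gtrsim1$. If $\alpha>0$, let $\eta=\max_{|x'|\leq1/8}|g(x')|$. As $g$ is affine, $|g|\geq\eta/2$ on a fixed fraction of this ball. The signs differ for $t$ between $0$ and $-g(x')/\alpha$, so the integral is $\gtrsim\min\{1,\eta/\alpha\}^2$. It remains to note that $\Delta(f)\lesssim1$ and $\Delta(f)\leq\|(\alpha^*/\alpha)f-f^*\|\lesssim\eta/\alpha$. $\blacksquare$

\bigskip

We use two published facts. First, a parametrized class of sets whose membership test takes a bounded number of arithmetic operations, exponentials and comparisons has VC dimension bounded in terms of that number and the number of parameters \citep[Theorem 8.14]{anthony}. Second, if $\mathcal G$ is a suitably measurable VC-subgraph class with envelope $B$, and $\E_S$ denotes the empirical mean, then
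\begin{equation}\label{eq:max}
\E\sup_{g\in\mathcal G}|\E_Sg-\E g|^4\leq\kappa'\,n^{-2}\,\E(\E_SB^2)^2,
\end{equation}
where $\kappa'$ depends only on the VC dimension \citep[Theorems 2.6.7 and 2.14.1]{vdvw}. Our classes are Borel families indexed by compact sets, so the measurability condition holds.

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:upper}:} Fix a problem, and write $v_f=v(f(X))$ and $v_*=v(f^*(X))$. We have $|v_f|\asymp|f(X)|$. The bounds on $\rho$ and on the singular values give, for $f\in\cF$, $j\neq k$ and $t>0$,
\begin{equation}\label{eq:small}
\Prob(|f(X)|\leq t)\lesssim t^m,\qquad\Prob(|f_j(X)-f_k(X)|\leq t)\lesssim t.
\end{equation}
If $f^*$ predicts $j$ and $f$ predicts $k\neq j$ at $x$, then $0\leq f_j^*(x)-f_k^*(x)\leq2\Delta(f)$. The conditional excess error at $x$ is then $O(\Delta(f))$. By (\ref{eq:small}), $\cE(f)\lesssim\Delta(f)^2$. It suffices to bound $\E\hat\Delta^2$, where
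\[\hat\Delta=\sup\{\Delta(f):f\in\cF,\ L^h_S(f)\leq L^h_S(f^*)\}.\]
Let $g_f(x,y)=L^h(f(x),y)-L^h(f^*(x),y)$.

\medskip\noindent\emph{Step 1: the mean.} We have
\[\E g_f=\E\big[(1-p(X))\;v_*\cdot(N_h(v_*)-N_h(v_f))\big].\]
Let $C\geq3$. Where $|v_*|\geq h$, the inner product is at least $|v_*|(1-|\cos\vartheta|)\geq\frac12|v_*\wedge v_f|^2$, where $\vartheta$ is the angle between $v_*$ and $v_f$. The event $|v_*|<h$ has probability $O(h^m)$. On this event, the inner product is $O(\Delta(f))$ because $N_h$ is $O(1/h)$-Lipschitz, and $|v_*\wedge v_f|^2=O(\Delta(f))$ as well. Lemma \ref{lem:growth} gives $\E g_f\geq c\Delta(f)^2-O(h^m\Delta(f))$.

Let $C=2$. For $h=0$, Lemma \ref{lem:growth} gives $\E g_f\gtrsim\Delta(f)^2$. Replacing $N_0(v_f)$ by $N_h(v_f)$ matters only where $|v_f|<h$. That event has probability $O(h)$, and on it $|v_*|\lesssim h+\Delta(f)$. The same applies with $f^*$ in place of $f$. So $\E g_f\geq c\Delta(f)^2-O(h^2+h\Delta(f))$.

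In all cases there is a constant $\kappa_1\geq1$ such that
\begin{equation}\label{eq:mean}
\E g_f\gtrsim\Delta(f)^2\qquad\text{whenever }\Delta(f)\geq\kappa_1h^m.
\end{equation}

\noindent\emph{Step 2: the envelope.} If $\Delta(f)\leq\delta$ and $\delta\geq h^m$, we claim that
\[|g_f(x,y)|\lesssim B_\delta(x):=\min\{1,\delta/|f^*(x)|\}.\]
For $C\geq3$, this follows from $|N_h|\leq1$ and $|\nabla N_h(\omega)|\lesssim1/|\omega|$. For $C=2$, suppose that $|f^*(x)|$ exceeds a large multiple of $\delta$. Then $v(f(x))$ and $v(f^*(x))$ have the same sign and both have norm at least $h$, so $g_f(x,y)=0$. This proves the claim.

By (\ref{eq:small}), for $\delta\lesssim1$ we have $\E B_\delta^2\lesssim\varphi(\delta)^2$, where
\[\varphi(\delta)^2=\delta\ \ (m=1),\qquad\varphi(\delta)^2=\delta^2\log(e+1/\delta)\ \ (m=2),\qquad\varphi(\delta)^2=\delta^2\ \ (m\geq3).\]
Let $\delta_n=\sqrt{\eps_n}$. The ratio $\varphi(\delta)/\delta$ is non-increasing, and $\varphi(\delta_n)\lesssim\sqrt n\,\delta_n^2$.

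\medskip\noindent\emph{Step 3: peeling.} The inequality $L^h(f(x),y)>t$ can be tested with a bounded number of arithmetic operations, exponentials and comparisons, after squaring to remove the norm. Subtracting a fixed function preserves the VC dimension of the subgraphs. So $\{g_f:f\in\cF\}$ is a VC-subgraph class of dimension $O(1)$, uniformly in $h$.

Let $\delta_0=\delta_n+\kappa_1h^m$, and let $\delta=2^i\delta_0$ with $i\geq1$. Since $\Delta$ is bounded, only $\delta\lesssim1$ matters. Then $\varphi(\delta)^2\geq1/n$, and so
\[\E(\E_SB_\delta^2)^2\leq(\E B_\delta^2)^2+\E B_\delta^4/n\lesssim\varphi(\delta)^4.\]
If $\delta/2<\hat\Delta\leq\delta$, then by (\ref{eq:mean}) some $f$ with $\Delta(f)\leq\delta$ has $\E g_f-\E_Sg_f\gtrsim\delta^2$. Markov's inequality and (\ref{eq:max}) give
\[\Prob(\delta/2<\hat\Delta\leq\delta)\lesssim\Big(\frac{\varphi(\delta)}{\sqrt n\,\delta^2}\Big)^4\lesssim\Big(\frac{\delta_n}{\delta}\Big)^4\leq16^{-i}.\]
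Hence $\E\hat\Delta^2\lesssim\delta_0^2\big(1+\sum_{i\geq1}4^i16^{-i}\big)\lesssim\eps_n+h^{2m}$. $\blacksquare$

\bigskip

The same argument proves Remark \ref{rem:ce}, with $\Delta(f)=\|f-f^*\|$ for every $C$. For the losses in that remark, $\E g_f$ is an expected Kullback--Leibler divergence, which is $\gtrsim\Delta(f)^2$ by Pinsker's inequality. Moreover $|g_f|\lesssim\Delta(f)$, so Step 3 applies with $\varphi(\delta)=\delta$ and $\delta_0=\delta_n=n^{-1/2}$.

\bigskip

\noindent\textbf{Proof of Corollary \ref{cor:main}:} The first statement follows from Theorem \ref{thm:all} and from Theorem \ref{thm:upper} with $h=0$.

For the upper bound in the second statement, suppose first that $\beta\geq\beta_0$, and take $h=\beta_0/\beta$. A positive multiple of $L^h$ lies in $\cL_\beta$ by Proposition \ref{prop:loss}, and Theorem \ref{thm:upper} applies. If $\beta<\beta_0$, the multi-class unhinged lies in $\cL_\beta$, and the trivial bound $\cR_n\leq1$ suffices. All these losses are non-increasing and invariant to permutations.

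For the lower bound we may assume $\beta\geq1$, because $\cL_\beta$ grows with $\beta$. If $\beta^{-2m}\leq\eps_n$, use Theorem \ref{thm:all}. Otherwise $n\geq\beta^3$ when $m=1$, and $n\geq\beta^{2m}\geq\beta^{m+2}$ when $m\geq2$. In both cases $n\geq\beta^{C+1}$, and Theorem \ref{thm:smooth} b) applies. Both theorems hold at any prescribed constant noise level. $\blacksquare$

\end{document}
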